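\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IC}{\mathrm{IC}_H(I)}
\newcommand{\xs}{x^\star}
\newcommand{\tP}{\tilde\Phi_I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Robust Polyhedral Regularization\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vaiter, Peyr\'e and Fadili: under their identifiability criterion and for small noise, least squares with a polyhedral penalty has a unique, explicit solution, which lies on the same face as the true vector. We turn the criterion into an error bound that does not involve the noise. Completing the square then gives optimality and uniqueness in a single inequality. The argument uses only linear algebra and the Cauchy--Schwarz inequality. It needs no subdifferential calculus, restricted problem, limiting argument or auxiliary uniqueness theorem. As a byproduct, we obtain explicit constants and characterize the best ratio between the regularization parameter and the noise level.
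\end{abstract}

\section{Introduction}

\subsection{Polyhedral Regularization}

A vector $x_0\in\RR^N$ is measured through a matrix $\Phi\in\RR^{Q\times N}$ with an additive error $w$, so that
\[
  y=\Phi x_0+w .
\]
A matrix $H\in\RR^{N\times N_H}$ with columns $h_i$ defines the penalty
\[
  J_H(x)=\max_{1\le i\le N_H}\ip{h_i}{x}.
\]
For $\lambda>0$, one estimates $x_0$ by solving
\begin{equation}\label{eq:P}\tag{$P_\lambda(y)$}
  \min_{x\in\RR^N} F(x)=\tfrac12\norm{y-\Phi x}^2+\lambda J_H(x).
\end{equation}
The counterpart of this problem for exact data is
\begin{equation}\label{eq:P0}\tag{$P_0(y)$}
  \min_{\Phi x=y} J_H(x).
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $A^*$ for the transpose, $A^+$ for the pseudo-inverse and $\one$ for the vector of ones. Our standing assumption is
\begin{equation}\label{eq:standing}
  J_H\ge0 \quad\text{and}\quad \mu_0:=J_H(x_0)>0 .
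\end{equation}
It holds in the setting of~\cite{VPF13}, where $x_0\neq0$ and $J_H$ is positive away from the origin.

\subsection{Relation to Sparsity and Anti-sparsity}

Taking all sign vectors as the $h_i$ gives the $\ell^1$ norm, which favors sparse vectors. Taking the coordinate vectors and their opposites gives the $\ell^\infty$ norm, which favors vectors with many entries of maximal size. Group $\ell^1$--$\ell^\infty$ norms are also of the form $J_H$. Since~\eqref{eq:standing} does not ask for coercivity, it covers analysis seminorms such as the anisotropic total variation as well.

\subsection{Prior Work}

Theorems~\ref{thm:noise} and~\ref{thm:noiseless} below are due to Vaiter, Peyr\'e and Fadili~\cite{VPF13}. They extend results for the $\ell^1$ norm~\cite{Fuchs04,Fuchs05} and its analysis version~\cite{VPDF13}. The proof in~\cite{VPF13} solves a restricted problem, constructs a noise-dependent dual certificate in the relative interior of the subdifferential, and concludes with a uniqueness lemma whose proof is not included.

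The extensions to partly smooth penalties~\cite{VGFP,VPF14} also rest on a certificate and a separate uniqueness result. In~\cite{FMP}, the active face is located through the convergence of primal--dual pairs in a stratification. The necessity of this type of criterion is studied in~\cite{GSST}. The shortest related argument we know is that of Hejn\'y \emph{et al.}~\cite[Thm.~3.5, Cor.~3.7]{HWBK}, who project the first-order condition and perturb a point in the relative interior of the subdifferential. They treat a limit problem with a positive definite Gram matrix, so uniqueness is automatic and no upper bound on $\lambda$ arises. Both points have to be supplied to reach Theorem~\ref{thm:noise} by that route.

Several of our ingredients are known. The vector $\Phi^*\eta$ below is the pre-certificate of~\cite{Fuchs04,VPF14}, and the orthogonal splitting of the noise appears in~\cite{HWBK}, among others. The function $D$ is a Bregman distance, which Burger and Osher~\cite{BO04} combined with completion of the square to obtain convergence rates. For the $\ell^1$ norm, the fact that $D$ controls the off-support part of a vector is used in~\cite{GHS11}, again for rates, and Tropp~\cite{Tropp} locates the support by comparing objective values.

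Our simplification is to center the Bregman estimate at the announced solution instead of at $x_0$. The only noise that remains is then orthogonal to the image of the face, and $D$ absorbs it entirely. The resulting inequality replaces the first-order conditions, the perturbation of the certificate and the uniqueness lemma. None of the cited results is used in the proofs.

\section{Contributions}

We begin with three notions from~\cite{VPF13}.

\begin{defn}
The \emph{$H$-support} of $x\in\RR^N$ is
\[
  \supp_H(x)=\{i:\ip{h_i}{x}=J_H(x)\}.
\]
\end{defn}

From now on $I=\supp_H(x_0)$, the matrix $H_I$ has columns $(h_i)_{i\in I}$, and $K=\Ker H_I^*$. Let
\[
  T=\min_{j\notin I}\big(\mu_0-\ip{h_j}{x_0}\big).
\]
Since $J_H(-x_0)\ge0$, some $j$ has $\ip{h_j}{x_0}\le0$. Hence the minimum is over a non-empty set, and $0<T\le\mu_0$.

\begin{defn}
\emph{Restricted injectivity} is the condition
\begin{equation}\label{eq:C}\tag{$\mathcal C_I$}
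  \Ker\Phi\cap K=\{0\}.
\end{equation}
\end{defn}

Under~\eqref{eq:C}, let the columns of $U$ be a basis of $K$ and put
\[
  B=U(U^*\Phi^*\Phi U)^{-1}U^*\Phi^* ,
\]
with $B=0$ if $K=\{0\}$. Thus $B$ takes values in $K$ and vanishes on $(\Phi K)^\perp$, the map $B\Phi$ is the identity on $K$, and $\Phi B$ is the orthogonal projector onto $\Phi K$. Set
\[
  \Gamma_I^\perp=\Id-\Phi B,\qquad
  \tP=\Phi H_I^{+,*},\qquad
  p=\Gamma_I^\perp\tP\one .
\]

\begin{defn}
The \emph{identifiability criterion} is
\[
  \IC=\max_{z\in\Ker H_I}\ \min_{i\in I}\ (\tP^*p+z)_i .
\]
\end{defn}

\subsection{Noise Robustness}

The following is the main theorem of~\cite{VPF13}.

\begin{thm}\label{thm:noise}
Assume~\eqref{eq:C} and $\IC>0$. Then $p\ne0$, and there are constants $c_I,\tilde c_I,L_I>0$, depending only on $\Phi$, $H$ and $I$, with the following property. Whenever
\begin{equation}\label{eq:range}
  c_I\norm{w}<\lambda<T\tilde c_I ,
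\end{equation}
problem~\eqref{eq:P} has exactly one solution, namely
\begin{equation}\label{eq:sol}
\begin{aligned}
  \xs&=\mu H_I^{+,*}\one+B(y-\mu\tP\one),\\
  \mu&=\mu_0+\frac{\ip{p}{w}-\lambda}{\norm{p}^2}.
\end{aligned}
\end{equation}
Moreover $\mu>0$, $\supp_H(\xs)=I$ and $\norm{\xs-x_0}\le L_I\lambda$.
\end{thm}

In~\cite{VPF13}, the quantities $\ip{p}{w}$ and $\norm{p}^2$ are written $\ip{\tP\one}{w}_{\Gamma_I^\perp}$ and $\norm{\tP\one}_{\Gamma_I^\perp}^2$. The further hypothesis $\tP\one\ne0$ made there is automatic, since $p\neq0$. The noise condition $\norm{w}/T<\tilde c_I/c_I$ stated there says that the range~\eqref{eq:range} is non-empty. Taking $\lambda$ proportional to $\norm{w}$ in this range gives $\norm{\xs-x_0}=O(\norm{w})$.

The proof is built on three objects that do not depend on the noise:
\begin{gather*}
  \eta=p/\norm{p}^2,\qquad V=\Phi K\oplus\RR p,\\
  D(x)=J_H(x)-\ip{\eta}{\Phi x}.
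\end{gather*}
The constant $c_I$ comes from an error bound of the form
\begin{equation}\label{eq:EB}
  \dist(\Phi x,V)\le c\,D(x)\qquad\text{for all }x\in\RR^N .
\end{equation}
Passing through this bound loses nothing, as the next statement shows. It is not needed for Theorem~\ref{thm:noise}.

\begin{prop}\label{prop:sharp}
Assume~\eqref{eq:C} and $\IC>0$, and let $c>0$. Theorem~\ref{thm:noise} holds with $c_I=c$ and some $\tilde c_I,L_I>0$ if and only if $c$ satisfies~\eqref{eq:EB}.
\end{prop}

\subsection{Noiseless Identifiability}

The second theorem of~\cite{VPF13} follows from the same lemma as the first, without letting $\lambda$ tend to zero.

\begin{thm}\label{thm:noiseless}
Assume~\eqref{eq:C} and $\IC>0$. If $y=\Phi x_0$, then $x_0$ is the only solution of~\eqref{eq:P0}.
\end{thm}

\section{Proofs}

\subsection{Preparatory Lemma}

Let $R=(\Id-B\Phi)H_I^{+,*}$ and $d=R\one$, so that $\Phi R=\Gamma_I^\perp\tP$ and $\Phi d=p\perp\Phi K$. The \emph{slack} of $x$ is the vector
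\[
  s(x)=J_H(x)\one-H_I^*x .
\]
Its entries are non-negative, and they all vanish if $\supp_H(x)=I$.

\begin{lem}\label{lem}
Assume~\eqref{eq:C} and $\IC>0$. Then $p\neq0$, and with $G=B+d\eta^*$ the following hold.
\begin{enumerate}
\item[(i)] $D(x)\ge0$, with equality if and only if $s(x)=0$. In that case $x=G\Phi x$.
\item[(ii)] The bound~\eqref{eq:EB} holds with $c$ equal to
\[
  c_I=\norm{\Phi R}\,\norm{p}^2/\IC>0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The map $\Id-B\Phi$ vanishes on $K$, and $H_I^{+,*}H_I^*$ is the orthogonal projector onto $K^\perp$. Hence $(\Id-B\Phi)x=RH_I^*x$, that is,
\begin{equation}\label{eq:dec}
  x=B\Phi x+J_H(x)\,d-R\,s(x).
\end{equation}
Let $z\in\Ker H_I$ attain the maximum defining $\IC$. Since $\one=H_I^*x_0/\mu_0$, every slack lies in the range of $H_I^*$ and is orthogonal to $z$. Applying $\Phi$ to~\eqref{eq:dec} and pairing with $p$ therefore gives
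\begin{equation}\label{eq:gap}
\begin{aligned}
  \norm{p}^2J_H(x)-\ip{p}{\Phi x}&=\ip{\tP^*p+z}{s(x)}\\
  &\ge\IC\,\norm{s(x)},
\end{aligned}
\end{equation}
where the inequality uses $s(x)\ge0$. As $s(-x_0)\ge\mu_0\one$, this forces $p\ne0$. The left side of~\eqref{eq:gap} is then $\norm{p}^2D(x)$, which proves the first sentence of~(i). When $D(x)=0$ and $s(x)=0$, identity~\eqref{eq:dec} reads $x=G\Phi x$. Finally, \eqref{eq:dec} gives $\dist(\Phi x,V)\le\norm{\Phi R\,s(x)}$, so~(ii) follows from~\eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

Take $c_I$ from Lemma~\ref{lem} and set
\[
  L_I=\norm{G}\Big(\frac1{c_I}+\norm{\eta}\Big),\qquad
  \tilde c_I=\frac{1}{2L_I\max_j\norm{h_j}} .
\]
Define $\xs$ and $\mu$ by~\eqref{eq:sol}. This definition and~\eqref{eq:dec} at $x_0$ give
\begin{equation}\label{eq:two}
  \xs=By+\mu d,\qquad x_0=B\Phi x_0+\mu_0d .
\end{equation}
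Since $\mu-\mu_0=\ip{\eta}{w-\lambda\eta}$ and $B\eta=0$, subtraction yields
\begin{equation}\label{eq:err}
  \xs-x_0=G(w-\lambda\eta).
\end{equation}

\textbf{1. The $H$-support of $\xs$ is $I$.}
Apply $H_I^*$ to~\eqref{eq:two} and use $H_I^*B=0$. The second equation gives $H_I^*d=\one$, and the first then gives $H_I^*\xs=\mu\one$. By~\eqref{eq:range} and~\eqref{eq:err}, we have $\norm{\xs-x_0}\le L_I\lambda$, and so $|\ip{h_j}{\xs-x_0}|<T/2$ for every $j$. Consequently
\[
  \ip{h_j}{\xs}<\mu_0-T/2<\mu\qquad(j\notin I).
\]
Thus $\supp_H(\xs)=I$, and $\mu>0$ because $T\le\mu_0$.

\textbf{2. The vector $\xs$ is the unique minimizer.}
The matrix $\Phi G=\Phi B+pp^*/\norm{p}^2$ is the orthogonal projector onto $V$, and $\eta\in V$. By~\eqref{eq:err},
\[
  y-\Phi\xs=\lambda\eta+w^\perp ,
\]
where $w^\perp$ is the projection of $w$ onto $V^\perp$. We have $\Phi\xs\in V$ by~\eqref{eq:two}, and $D(\xs)=0$ by Step~1 and Lemma~\ref{lem}(i). Expanding the square around $\xs$ therefore gives, for every $x$,
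\begin{multline}\label{eq:square}
  F(x)-F(\xs)=\tfrac12\norm{\Phi(x-\xs)}^2\\
  +\lambda D(x)-\ip{w^\perp}{\Phi x}.
\end{multline}
By Cauchy--Schwarz and Lemma~\ref{lem}(ii),
\[
  \ip{w^\perp}{\Phi x}\le\norm{w}\dist(\Phi x,V)\le c_I\norm{w}D(x).
\]
Hence
\[
  F(x)-F(\xs)\ge\tfrac12\norm{\Phi(x-\xs)}^2+(\lambda-c_I\norm{w})D(x).
\]
Both terms on the right are non-negative. If both vanish, then $\Phi x=\Phi\xs$ and $D(x)=0$, so Lemma~\ref{lem}(i) gives $x=G\Phi x=G\Phi\xs=\xs$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The preceding proof uses only that $c_I$ is positive and satisfies~\eqref{eq:EB}. This gives sufficiency.

Conversely, suppose that $\dist(\Phi u,V)>cD(u)$ for some $u$. A suitable multiple $\xi$ of the projection of $\Phi u$ onto $V^\perp$ then satisfies $c\norm{\xi}<1$ and $\ip{\xi}{\Phi u}>D(u)$. Take any $\lambda>0$ and $w=\lambda\xi$, so that $c\norm{w}<\lambda$. If the vector $\xs$ of~\eqref{eq:sol} has $H$-support $I$, then~\eqref{eq:square} holds with $w^\perp=\lambda\xi$. Since $D$ is sublinear and $D(\xs)=0$, for $t>0$ we get
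\begin{multline*}
  F(\xs+tu)-F(\xs)\le\tfrac12t^2\norm{\Phi u}^2\\
  -t\lambda\big(\ip{\xi}{\Phi u}-D(u)\big),
\end{multline*}
which is negative for small $t$. So $\xs$ is not a minimizer with $H$-support $I$, however small $\lambda$ is. \qed

\subsection{Proof of Theorem~\ref{thm:noiseless}}

By Lemma~\ref{lem}(i), $D(x_0)=0$. If $\Phi x=\Phi x_0$, then
\[
  J_H(x)-J_H(x_0)=D(x)\ge0 ,
\]
and equality implies $x=G\Phi x=G\Phi x_0=x_0$. \qed

\begin{thebibliography}{99}

\bibitem{VPF13}
S.~Vaiter, G.~Peyr\'e, and J.~Fadili, ``Robust polyhedral regularization,'' arXiv:1304.6033, 2013.

\bibitem{Fuchs04}
J.-J.~Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Fuchs05}
J.-J.~Fuchs, ``Recovery of exact sparse representations in the presence of bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{VPDF13}
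S.~Vaiter, G.~Peyr\'e, C.~Dossal, and J.~Fadili, ``Robust sparse analysis regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{VGFP}
S.~Vaiter, M.~Golbabaee, J.~Fadili, and G.~Peyr\'e, ``Model selection with low complexity priors,'' arXiv:1307.2342, 2013.

\bibitem{VPF14}
S.~Vaiter, G.~Peyr\'e, and J.~Fadili, ``Model consistency of partly smooth regularizers,'' arXiv:1405.1004, 2014.

\bibitem{FMP}
J.~Fadili, J.~Malick, and G.~Peyr\'e, ``Sensitivity analysis for mirror-stratifiable convex functions,'' arXiv:1707.03194, 2017.

\bibitem{GSST}
P.~Graczyk, U.~Schneider, T.~Skalski, and P.~Tardivel, ``A unified framework for pattern recovery in penalized and thresholded estimation and its geometry,'' arXiv:2307.10158, 2023.

\bibitem{HWBK}
I.~Hejn\'y, J.~Wallin, M.~Bogdan, and M.~Kos, ``Unveiling low-dimensional patterns induced by convex non-differentiable regularizers,'' arXiv:2405.07677, 2024.

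\bibitem{BO04}
M.~Burger and S.~Osher, ``Convergence rates of convex variational regularization,'' \emph{Inverse Problems}, vol.~20, 2004.

\bibitem{GHS11}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer, ``Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization,'' \emph{Comm. Pure Appl. Math.}, vol.~64, 2011.

\bibitem{Tropp}
J.~A.~Tropp, ``Just relax: convex programming methods for identifying sparse signals in noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006; corrigendum, vol.~55, 2009.

\end{thebibliography}
\end{document}
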